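# A Short Proof of Fairness and Efficiency in the Assignment Problem with Uncertain Priorities

Claude

*Autonomous unpublished manuscript*

## Abstract

In the assignment problem with uncertain priorities, $n$ unit-demand agents have strict preferences over $m\ge n$ items, and their priority is an explicitly listed distribution $\Sigma$ over rankings. The main theorem of Shen, Wang, Zhu, Fain and Munagala states that their Cycle Elimination algorithm satisfies ordinal efficiency (OE), stochastic envy-freeness (SEF) and a relaxation of likelihood envy-freeness (1-LEF), and runs in $O(n^3+nm+n|\Sigma|)$ time. We give a short proof of the whole theorem that uses no earlier result on eating algorithms. Both fairness properties follow from one inequality, and efficiency follows by examining one moment of the process. The proof also shows that the algorithm's graph can be dispensed with: if each agent starts eating at her expected rank, the same three properties hold, with a linear number of arithmetic operations. The method covers the Unit-Time Eating algorithm as well. Separately, we shorten the proofs of the two impossibility theorems for likelihood envy-freeness.

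## 1 Introduction

Suppose a university fills its programs by letting applicants choose in order of merit, but measures merit with a noisy exam. It then has only a distribution over orders. It would like a lottery over seats that cannot be improved for everyone, and in which nobody envies an applicant whose claim is clearly weaker.

Shen, Wang, Zhu, Fain and Munagala [7] formalized this problem and proposed the *Cycle Elimination* algorithm (CE). It uses a directed graph to divide the agents into rounds, and lets the agents of each round "eat" fractions of their favorite remaining items. Their main result [7, Theorem 3] is that CE satisfies OE, SEF and 1-LEF and runs in $O(n^3+nm+n|\Sigma|)$ time.

Their proof treats the three properties by separate means. For OE it invokes Theorem 1 of Bogomolnaia and Moulin [2], which in turn rests on a characterization of OE by the acyclicity of a relation on items. For SEF it distinguishes two cases and states the conclusion in each; one of them amounts to the envy-freeness of the probabilistic serial rule, also from [2]. For 1-LEF it gives a further argument by contradiction. We show that a direct proof needs much less.

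### 1.1 Contributions

Our main contribution is a self-contained proof of this theorem, for the same algorithm and with the same time bound (Theorem 3). As in [7], preferences are strict and $m\ge n$. The proof has two ideas.

- **Fairness.** An agent's allocation is the distribution of the item she is eating at a random moment. She likes that item at least as much as anything that anyone eats then or later. This gives SEF and 1-LEF together.
- **Efficiency.** Given a competing assignment, take the earliest portion that it reduces. Everything the owner of that portion prefers is already fully committed, so she cannot be compensated. No characterization of OE and no trading cycle is needed.

The fairness argument uses only two properties of the agents' starting times, and expected ranks have both. This yields a different algorithm with no graph, no rounds and no $n^3$ term (Corollary 1). The same two ideas give the guarantees of *Unit-Time Eating* (UTE), the other algorithm of [7], which include ranked proportionality (PROP).

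| Algorithm | OE | SEF | 1-LEF | PROP | Time |
|---|---|---|---|---|---|
| CE [7] | ✓ | ✓ | ✓ | | $O(n^3+nm+n\lvert\Sigma\rvert)$ |
| Expected-rank eating | ✓ | ✓ | ✓ | | $O(nm+n\lvert\Sigma\rvert)$ |
| UTE [7] | ✓ | ✓ | | ✓ | $O(nm+n\lvert\Sigma\rvert)$ |

*Table 1: Guarantees proved in Section 5.*

Section 4, which the main proof does not use, shortens the impossibility proofs of [7] and replaces their five-agent example by one with three agents. Theorems 1–4 are numbered as in [7].

### 1.2 Related Work

**Random assignment.** Ordinal efficiency and eating algorithms with general speeds are due to Bogomolnaia and Moulin [2], as is the idea of deriving efficiency from the order in which items run out. Schulman and Vazirani [6, Theorem 1] prove the lexicographic efficiency of an eating mechanism by considering an earliest discrepancy. Our efficiency argument is an entrywise version of theirs. Nguyen, Teytelboym and Vardi [5] describe eating outcomes as the favorite affordable items under random budgets, and obtain envy-freeness from identical budget distributions. Our random moment plays the role of their random budget. We claim neither idea as new. What we add is their use to shorten the analysis under uncertain priorities.

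**Priorities and envy.** The model, the fairness notions, CE and UTE all come from [7], which contains the only earlier proof of Theorem 3 that we know of. Han [3] studies ex-ante fairness under known weak priorities, with a mechanism that generalizes the probabilistic serial rule. Kawase, Suksompong, Sumita and Yokoi [4] study lotteries in which each envy probability is at most $1/2$, which is likelihood envy-freeness (LEF) for the uniform priority. For that priority, their results show that SEF implies LEF when $n=m=3$. Our three-agent example instead uses a cyclic priority, a pattern that appears as a lottery in their Example 1.

## 2 Preliminaries

There are $n$ agents and $m\ge n$ items. Agent $i$ has a strict order $\succ_i$ on the items, in which item $a$ has position $\pi_i(a)$. We write $a\succeq_i b$ if $a\succ_i b$ or $a=b$.

A *simple priority* $\sigma$ gives the agents distinct ranks $\sigma(i)\in\{1,\dots,n\}$, with smaller ranks better. A *random priority* $\Sigma$ is a list of $|\Sigma|$ simple priorities with their probabilities. The *rank distribution* $S_i$ of agent $i$ is given by $S_{ir}=\Pr_{\sigma\sim\Sigma}[\sigma(i)=r]$.

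A *simple assignment* is an injection $f$ from agents to items, and a *lottery* is a distribution over simple assignments. A *random assignment* is a nonnegative $n\times m$ matrix $P=(p_{ia})$ whose rows $P_i$ sum to $1$ and whose columns sum to at most $1$. (When $m=n$ the columns sum to exactly $1$, as written in [7].) A lottery *induces* $P$ if $p_{ia}=\Pr[f(i)=a]$ for all $i,a$.

Every random assignment is induced by a lottery. Indeed, the Birkhoff–von Neumann theorem [1] says that a doubly stochastic matrix is a convex combination of permutation matrices. If $m>n$, we apply it after dividing the slack of each column equally among $m-n$ dummy rows. This is the only outside result we use.

Running times count the arithmetic operations and comparisons needed to compute $P$.

## 3 Desiderata

The following notions are those of [2, 7].

### 3.1 Efficiency

**Definition 1 (Stochastic domination).** For distributions $X,Y$ on items, $X\succeq_i^{sd}Y$ means that $\sum_{b\succeq_i a}X_b\ge\sum_{b\succeq_i a}Y_b$ for every item $a$. For rank distributions, $S_i\succeq^{sd}S_j$ means that $\sum_{r\le k}S_{ir}\ge\sum_{r\le k}S_{jr}$ for every $k$. Domination is *strict* if the two distributions differ.

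Both relations are partial orders. If two random items always satisfy $x\succeq_i y$, then the distribution of $x$ dominates that of $y$, since $y\succeq_i a$ implies $x\succeq_i a$. The same holds for ranks.

**Definition 2 (OE).** $P$ is *ordinally efficient* if no random assignment $Q\ne P$ has $Q_i\succeq_i^{sd}P_i$ for all $i$.

### 3.2 Fairness

Agent $i$ *envies* agent $j$ in $f$ if $f(j)\succ_i f(i)$.

**Definition 3 (SEF).** $P$ is *stochastically envy-free* if $S_i\succeq^{sd}S_j$ implies $P_i\succeq_i^{sd}P_j$.

**Definition 4 (LEF and 1-LEF).** $P$ is *likelihood envy-free* if some lottery inducing it satisfies
$$\Pr[f(i)\succ_i f(j)]\ \ge\ \Pr[\sigma(i)<\sigma(j)]\qquad\text{for all } i\ne j.$$
For *1-LEF*, the inequality is required only when its right side equals $1$.

**Definition 5 (PROP).** $P$ satisfies *ranked proportionality* if each $P_i$ dominates, under $\succeq_i^{sd}$, the distribution of $\pi_i^{-1}(\sigma(i))$.

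## 4 Impossibility Results

Two theorems of [7] explain why the main theorem asks only for 1-LEF.

**Theorem 1.** *There is an instance with $n=m=4$ in which no random assignment satisfies both LEF and OE.*

*Proof.* We use the instance of [7], with the agents renamed. Agents $1,2$ have preferences $a\succ b\succ c\succ d$, and agents $3,4$ have $b\succ a\succ c\succ d$. The priority order is $1234$ or $3412$, each with probability $1/2$.

Suppose both properties hold. By OE, either agents $1,2$ never receive $b$, or agents $3,4$ never receive $a$, since otherwise two agents gain by trading small shares of $a$ and $b$. By symmetry assume the former. In an LEF lottery, $1$ never envies $2$ and $3$ never envies $4$, so $2$ never receives $a$ and $4$ never receives $b$. Thus $3$ always holds $b$, while $2$ holds $c$ or $d$. So $2$ always envies $3$, whom she outranks with probability $1/2$. This contradicts LEF. ∎

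**Theorem 2.** *There is an instance with $n=m=3$ in which no random assignment satisfies both LEF and SEF.*

*Proof.* Agents $1,2$ have preferences $a\succ b\succ c$, and agent $3$ has the reverse. The priority order is uniform on $123$, $231$ and $312$.

In an LEF lottery, each of the events $f(1)\succ_1 f(2)$ and $f(3)\succ_3 f(1)$ has probability at least $2/3$. The second is the same event as $f(1)\succ_1 f(3)$. Counting the agents who hold an item that agent $1$ ranks below her own, we get
$$2p_{1a}+p_{1b}\ge 4/3.$$
Since $S_1=S_2$, SEF forces $P_1=P_2$. Hence $p_{1b}\le1/2$. Also $p_{1a}=p_{2a}\le1/3$, because $1$ envies $2$ whenever $2$ holds $a$. So $2p_{1a}+p_{1b}\le 7/6$, a contradiction. ∎

## 5 Algorithms

In an eating process, each item is one divisible unit and is *available* until it has been completely eaten. An agent who is eating always eats her favorite available item. The output $p_{ia}$ is the amount of $a$ eaten by $i$. In every process below each agent eats one unit in total. Since $m\ge n$, some item is available at every moment before the end, and the output is a random assignment.

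### 5.1 Cycle Elimination Algorithm

The *SD-graph* has an edge $i\to j$ between distinct agents whenever $S_i\succeq^{sd}S_j$. We state the algorithm of [7] with its recursion written as a loop.

> **Algorithm 1 (Cycle Elimination).** While agents remain, perform the following round.
>
> 1. Select all strongly connected components of the remaining graph that have no incoming edge from another component.
> 2. Let their agents eat from what is left of the items, simultaneously and at unit speed, for one unit of time.
> 3. Delete these agents from the graph.

Because $\succeq^{sd}$ is a partial order, the components are the classes of agents with equal rank distributions. A round therefore selects exactly those remaining agents whose rank distribution is not strictly dominated by that of another remaining agent.

**Analysis.** We now prove the main theorem of [7].

**Theorem 3.** *CE satisfies OE, SEF and 1-LEF, the last for every lottery that induces its output. Its running time is $O(n^3+nm+n|\Sigma|)$.*

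*Proof.* Run the rounds consecutively on one clock, so that agent $i$ eats during an interval $[s_i,s_i+1)$. By the description above, $s_i=s_j$ if $S_i=S_j$, and $s_i+1\le s_j$ if $S_i$ strictly dominates $S_j$.

Let $g_i(t)$ be the favorite item of agent $i$ among those available at time $t$. Then $P_i$ is the distribution of $g_i(s_i+U)$, where $U$ is uniform on $[0,1)$. An item available at some time was available at all earlier times, so for all agents $i,j$,
$$g_i(t)\succeq_i g_j(t')\qquad\text{whenever } t\le t'. \tag{1}$$

*SEF.* If $S_i\succeq^{sd}S_j$, then $s_i\le s_j$. By (1), $g_i(s_i+U)\succeq_i g_j(s_j+U)$ for every value of $U$. Hence $P_i\succeq_i^{sd}P_j$.

*1-LEF.* If $\sigma(i)<\sigma(j)$ with probability $1$, then $S_i$ dominates $S_j$, strictly because their means differ. So $s_i+1\le s_j$, and by (1), agent $i$ weakly prefers every item she eats to every item $j$ eats. A lottery inducing $P$ gives agents only items they have eaten, and $f(i)\neq f(j)$. Hence $f(i)\succ_i f(j)$ with probability $1$.

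*OE.* Let $Q\ne P$ be a random assignment. The two have equal row sums, so $q_{ia}<p_{ia}$ for some pair $(i,a)$. Choose such a pair for which the time $t$ when $i$ starts eating $a$ is earliest. Any item $b\succ_i a$ has run out by time $t$, so everyone who ate $b$ started on it before $t$. By the choice of $t$, we have $q_{jb}\ge p_{jb}$ for all $j$. Column $b$ of $P$ already sums to $1$, so these are all equalities. Thus $Q_i$ agrees with $P_i$ on the items that $i$ prefers to $a$, and is smaller at $a$. So $Q_i$ does not dominate $P_i$.

*Running time.* Tabulating the $S_i$ and comparing all pairs takes $O(n|\Sigma|+n^3)$ time. Each of the at most $n$ rounds then selects its agents in $O(n^2)$ time. The eating pattern changes only when an agent starts, an agent stops, or an item runs out. Only $n$ units are eaten, so there are at most $3n$ such events. Finding the next event and updating the amounts eaten takes $O(n)$ time. Each agent tracks her favorite available item with a pointer that only moves down her list, at most $m$ steps in all. So the eating, including the initialization of $P$, takes $O(n^2+nm)=O(nm)$ time. ∎

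The graph served only to supply the starting times, and there is an easier way to choose them.

**Corollary 1 (Expected-rank eating).** *Let each agent $i$ eat at unit speed during $[s_i,s_i+1)$, where $s_i=\mathbb E_{\sigma\sim\Sigma}[\sigma(i)]$. The output satisfies OE, SEF and 1-LEF, and can be computed in $O(nm+n|\Sigma|)$ time.*

*Proof.* Inequality (1), the OE argument and the $O(nm)$ simulation hold for arbitrary starting times. The SEF argument needs only that $S_i\succeq^{sd}S_j$ implies $s_i\le s_j$, which follows from $s_i=\sum_{k=0}^{n-1}\Pr[\sigma(i)>k]$. The 1-LEF argument needs only that $s_i+1\le s_j$ when $i$ surely outranks $j$, which follows by taking expectations in $\sigma(i)+1\le\sigma(j)$. Computing the $s_i$ takes $O(n|\Sigma|)$ time. ∎

This rule differs from CE. Suppose there are two agents with the same favorite item, and agent $1$ ranks first with probability $p\in(1/2,1)$. CE gives her all of that item, whereas expected-rank eating gives her the share $p$.

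### 5.2 Unit-Time Eating Algorithm

The second algorithm of [7] can be stated in terms of rank distributions.

> **Algorithm 2 (Unit-Time Eating).** For $r=1,\dots,n$, each agent $i$ eats at speed $S_{ir}$ during $[r-1,r)$.

**Analysis.** Only the choice of the random moment changes.

**Theorem 4.** *UTE satisfies OE, SEF and PROP. Its running time is $O(nm+n|\Sigma|)$.*

*Proof.* Inequality (1) and the OE argument do not involve speeds, so both still hold. Let $U,V$ be independent and uniform on $[0,1)$, and put
$$R_i=\min\{r: S_{i1}+\dots+S_{ir}>V\},\qquad T_i=R_i-1+U.$$
Then $R_i$ has distribution $S_i$, and the density of $T_i$ is the eating speed of agent $i$. So $P_i$ is the distribution of $g_i(T_i)$.

If $S_i\succeq^{sd}S_j$, then $T_i\le T_j$ always, and (1) gives SEF.

The speeds sum to $1$ at all times, so fewer than $R_i$ items have run out at time $T_i<R_i$. Hence $g_i(T_i)\succeq_i\pi_i^{-1}(R_i)$, which gives PROP.

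The speeds are computed in $O(n^2+n|\Sigma|)$ time. The eating pattern changes only at integer times or when an item runs out, so the earlier simulation takes $O(nm)$ time. ∎

## 6 Conclusion

For the eating processes considered here, efficiency holds whatever the schedule, and each envy guarantee reduces to comparing the times at which two agents eat. We leave two questions open. First, Corollary 1 obtains the guarantees of CE in linear time; can the output of CE itself be computed as quickly? Second, OE, 1-LEF and PROP cannot always be met together [7, Lemma 1]; how closely can PROP be approximated by a schedule that keeps SEF and 1-LEF?
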